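# Smoothness of Combination Functions and the Complexity of Approximate Inference in Relational Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate inference in a fixed Relational Bayesian Network whose probabilities are bounded away from 0 and 1 and whose combination functions are efficiently computable. The input consists of a domain, fully observed relations of any arity, and any amount of evidence on unary relations. We show that if the first and second derivatives of the combination functions scale like those of a smooth function of a mean, then inference has a fully polynomial randomized approximation scheme. This holds for every arity of the hidden relations and every nesting level. Conversely, suppose the mean is available and some formula violates the corresponding bound on second differences by a polynomial factor, at proportions away from 0 and 1. Then it is NP-hard to tell a posterior probability near 0 from one near 1. For link functions of a mean with at most algebraic singularities, these results give a dichotomy: unless NP = RP, all such networks have approximation schemes exactly when every link has a locally Lipschitz derivative.

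**Keywords:** Relational Bayesian networks; combination functions; approximate inference; complexity theory.

## 1. Introduction

Relational Bayesian Networks (RBNs) describe a Bayesian network for every finite domain (Jaeger, 1997, 2001). A node in such a network can have unboundedly many parents, whose influences are merged by a *combination function*. Mauá and Cozman (2016) showed that these functions have a large effect on the complexity of exact inference. They asked for criteria that apply to arbitrary combination functions, for an analysis of functions that count, and for results in which the network is fixed and the query varies.

We address these questions for approximate inference. In general Bayesian networks, approximating conditional probabilities is NP-hard (Dagum and Luby, 1993). Exact lifted inference handles unary evidence in two-variable models (Van den Broeck and Davis, 2012), but it becomes hard with observed binary relations or with a third variable (Beame et al., 2015). We allow both. We require that probabilities be bounded away from 0 and 1, and that evidence on random relations be unary; neither requirement can be dropped. Under these assumptions we prove three results.

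- If all combination functions are *smooth*, the probability of the evidence can be approximated within any relative error in randomized polynomial time (Theorem 9). Smoothness is a bound on derivatives and prescribes no particular form. The fixed network may have any depth, arity and nesting level.
- If the combination functions include the mean and are *rough*, conditional probabilities are NP-hard to approximate within any additive error below 1/2 (Theorem 12).
- Every set of tame link functions falls into one of these two cases (Theorem 13). Thus logistic and probit links are tractable, while clipped linear links and even some continuously differentiable links are not.

The closest earlier algorithms are of two kinds. Kearns and Saul (1998) and Ng and Jordan (2000) exploit averaging in dense layered networks, with guarantees that are useful when the evidence is small compared with the number of parents. Our evidence can be exponentially unlikely, and the posterior can have several distant modes. Koehler et al. (2022) approximate partition functions of nearly low-rank Ising models, using the spectrum of a quadratic energy. Our energies are nested and need not be polynomial, and hidden variables may be attached to tuples. The sources of our techniques are credited where they are used.

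Section 2 defines RBNs and the inference problem, and Section 3 collects two tools from approximate counting. The results are proved in Section 4. Section 5 lists open questions.

## 2. Relational Bayesian Networks

A vocabulary consists of *input relations* and *random relations*. A *probability formula* is a rational constant in $[0,1]$, an atom, a convex combination $F_1F_2+(1-F_1)F_3$ of probability formulas, or a *combination expression*
$$\mathsf{comb}\{F_1,\dots,F_k\mid \bar Y;\alpha\}.$$
Here $\bar Y$ is a possibly empty list of bound variables. The constraint $\alpha$ is a Boolean combination of equalities between variables, and is omitted when trivial.

Fix a domain $\mathcal D=\{1,\dots,n\}$ and an interpretation of the relations. Atoms evaluate to 0 or 1. At a tuple $\bar a$, a combination expression applies $\mathsf{comb}$ to the multiset of all values $F_i(\bar a,\bar b)$ such that $(\bar a,\bar b)$ satisfies $\alpha$. A combination function maps finite multisets of numbers in $[0,1]$ to $[0,1]$. We allow real values. We assume throughout that, on rational arguments, these values can be computed in time polynomial in the size of the arguments and the number of bits of precision.

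An RBN lists the random relations as $r_1,\dots,r_R$. It gives each $r_i$ a formula $F_{r_i}$ that mentions only input relations and $r_1,\dots,r_{i-1}$. Given those relations, the ground atoms $r_i(\bar a)$ are independent, and each is true with probability $F_{r_i}(\bar a)$. An input relation can be viewed as a completely observed root of the network.

In our inference problem the RBN is fixed. An instance consists of $n$ in unary, tables for the input relations, and *evidence* $E$ that assigns values to some ground random atoms. The task is to approximate $\mathbb P(E)$. Conditional probabilities are ratios of such numbers. Constants in $O(\cdot)$ may depend on the network, but never on the instance.

## 3. Approximate Counting

A *fully polynomial randomized approximation scheme* (FPRAS) returns, with probability at least 3/4, a value within a factor $1\pm\varepsilon$ of the answer. It runs in time polynomial in the instance size and $1/\varepsilon$. We write $\mathrm{KL}$ for relative entropy, and use natural logarithms.

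The first tool is a simple form of a result of Chatterjee and Diaconis (2018).

**Lemma 1** *Let $\pi=w/Z$ be a positive distribution on a finite set. Let $\eta_\xi$ be a positive distribution depending on a random seed $\xi$, with $\mathbb E_\xi\,\mathrm{KL}(\pi\|\eta_\xi)\le B$. Put $\Lambda=e^{100(B+1)}$. The average of at least $100\Lambda$ independent copies of $w(x)/\eta_\xi(x)$, with $x\sim\eta_\xi$, lies in $[Z/2,10Z]$ with probability at least $0.85$.*

**Proof** Let $U=\pi(x)/\eta_\xi(x)$. For $x\sim\pi$ we have $\mathbb E(\log U)_-\le\mathbb E\,U^{-1}=1$. Hence $\mathbb E(\log U)_+\le B+1$, and $U>\Lambda$ with probability at most $0.01$. For $x\sim\eta_\xi$, the variable $U\mathbf 1_{U\le\Lambda}$ therefore has mean at least $0.99$ and variance at most $\Lambda$. Chebyshev's inequality gives the lower bound. Markov's inequality and $\mathbb EU=1$ give the upper bound. ■

The second tool is the weighted form of a theorem of Sinclair and Jerrum (1989), whose argument we recall.

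**Lemma 2** *Let $w$ be a positive rational weight, computable in polynomial time, on a product of $n$ sets of bounded size. Suppose the total weight $Z(u)$ of the extensions of any prefix $u$ can be estimated within a constant factor $C$ in randomized polynomial time. Then the total weight $Z$ has an FPRAS, and $w/Z$ can be sampled within total variation $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

**Proof** Compute each estimate $\hat Z(u)$ when first needed and store it, using exact values for complete strings. By taking medians, we may assume that all estimates are correct. Run the lazy random walk on the tree of prefixes in which the edge above $u$ has weight $\hat Z(u)$.

The weighted degrees in the subtree of $u$ sum to at most $2C^2n\hat Z(u)$. A set of nodes that avoids the root is covered by the subtrees of its topmost nodes, so the conductance is $\Omega(1/n)$. The root and the set of leaves both have stationary mass $\Omega(1/n)$, and the mass of a leaf is proportional to $w$. Repeated runs of polynomial length from the root thus give the sampler. Estimating a product of $n$ conditional marginals then gives $Z$ (Jerrum et al., 1986). ■

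## 4. Complexity of Approximate Inference in Relational Bayesian Networks

Two sources of hardness are present whenever the mean is available. Let $F_h=1/2$, let $e_0,e_1$ be input relations, and put
$$\ell(\bar X,Y)=h(Y)\,e_1(\bar X,Y)+(1-h(Y))\,e_0(\bar X,Y).\tag{1}$$
The input can make each $\ell(\bar a,b)$ equal to $0$, $1$, $h(b)$ or $1-h(b)$. If $F_o(X)=\mathsf{mean}\{\ell(X,Y)\mid Y\}$, each observation $o(a)=1$ imposes a clause on $h$. Deciding whether $\mathbb P(E)>0$ is then NP-hard. We therefore adopt:

**Assumption 1** *There is $c>0$ such that the formula of every random relation always takes values in $[c,1-c]$.*

Next let $F_o(X,Y)$ be $3/4$ if $h(X)\ne h(Y)$ and $1/4$ otherwise. Observing $o=1$ on the edges of a graph makes $\mathbb P(E)$ proportional to $\sum_h3^{\mathrm{cut}(h)}$. If each vertex of an $m$-vertex graph is replaced by $m^2$ copies, the base-3 logarithm of this sum is $m^4\cdot\mathrm{maxcut}+O(m^3)$. So we also adopt:

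**Assumption 2** *The evidence concerns only random relations of arity at most one.*

Exact inference remains #P-hard under both assumptions. Take
$$F_o(X)=\tfrac14+\tfrac12\,\mathsf{mean}\{e(X,Y,Z)(1-h(Y)h(Z))\mid Y,Z\},$$
where $e(i,u,v)$ says that $(u,v)$ is the $i$th edge of a graph. Observe $o(i)=1$ for every edge. Then $\mathbb P(E)$ is a polynomial in $n^{-2}$, and its leading coefficient is a known multiple of the number of independent sets. Interpolation recovers that number.

### 4.1 Smooth combination functions

On multisets of size $N$, a combination function is a symmetric function on $[0,1]^N$.

**Definition 3** *A combination function is* smooth *if there is $K$ such that, for every $N\ge1$, it is differentiable on $[0,1]^N$ and*
$$|\partial_i\mathsf{comb}(q)|\le\frac KN,\qquad |\partial_i\mathsf{comb}(q)-\partial_i\mathsf{comb}(q')|\le\frac KN\Big(|q_i-q_i'|+\frac1N\sum_l|q_l-q'_l|\Big).$$

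For example, $g(\mathsf{mean}\,\varphi_1(q_i),\dots,\mathsf{mean}\,\varphi_k(q_i))$ is smooth whenever $g$ and the $\varphi_j$ have Lipschitz gradients. This includes the mean, the variance, softmax-weighted averages, and logistic functions of the mean.

We first extend smooth functions from multisets to distributions. Let $\mathcal M$ be the set of probability measures on $[0,1]$, with the Wasserstein distance
$$d(\nu,\nu')=\int_0^1\big|\nu[0,q]-\nu'[0,q]\big|\,dq .$$
This distance is the least expected displacement in a coupling of $\nu$ and $\nu'$. It bounds $|\int\varphi\,d(\nu-\nu')|$ for every 1-Lipschitz $\varphi$. The empirical measure of $N$ independent draws from $\nu$ has mean squared distance at most $1/N$ from $\nu$. We write $\nu_Q$ for the empirical measure of a multiset $Q$.

Call a map on $[0,1]^k$ *regular* if it has a Lipschitz derivative. Call $G:\mathcal M\to[0,1]$ *regular* if there is a function $G'(\nu,q)$ such that $G'$ and $\partial_qG'$ are bounded and Lipschitz in $(\nu,q)$, and
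$$G(\nu')-G(\nu)=\int G'(\nu,q)\,d(\nu'-\nu)(q)+O\big(d(\nu,\nu')^2\big).\tag{2}$$
In particular, $G$ is then Lipschitz.

**Lemma 4** *For a smooth combination function there are regular functionals $G_N$, with constants independent of $N$, such that $G_N(\nu_Q)=\mathsf{comb}(Q)+O(1/N)$ whenever $|Q|=N$. On finitely supported measures, $G_N$ can be computed within $O(1/N)$, and $G_N'$ and $\partial_qG'_N$ within $O(N^{-1/2})$, in deterministic time polynomial in $N$ and the size of the arguments.*

**Proof** With $q_1,\dots,q_N$ drawn independently from $\nu$, put
$$G_N(\nu)=\mathbb E\,\mathsf{comb}(q_1,\dots,q_N),$$
$$G_N'(\nu,q)=N\,\mathbb E\big[\mathsf{comb}(q,q_2,\dots,q_N)-\mathsf{comb}(0,q_2,\dots,q_N)\big].$$
Definition 3 and an optimal coupling give the required bounds on $G'_N$ and $\partial_qG'_N$. Along $\nu_t=\nu+t(\nu'-\nu)$, the derivative of $G_N$ is $\int G'_N(\nu_t,\cdot)\,d(\nu'-\nu)$. The function $G'_N(\nu_t,\cdot)-G'_N(\nu,\cdot)$ has Lipschitz constant $O(d(\nu,\nu'))$. This proves (2).

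Now fix $Q=(q_1,\dots,q_N)$ and let $\varphi(u)=\mathsf{comb}(u,q_2,\dots,q_N)$. Let $Q'$ consist of $N$ independent draws from $\nu_Q$. Put $\Delta=d(\nu_Q,\nu_{Q'})$, and order $Q'$ so that $\sum_i|q_i-q_i'|=N\Delta$. Move $q_i$ to $q_i'$, one coordinate at a time. At each step the other $N-1$ arguments can be matched to $q_2,\dots,q_N$ with total displacement at most $N\Delta+1$. Hence
$$\Big|\mathsf{comb}(Q')-\mathsf{comb}(Q)-\sum_i\big(\varphi(q_i')-\varphi(q_i)\big)\Big|\le K\Delta(\Delta+1/N).$$
The sum has expectation zero, and $\mathbb E\Delta^2\le1/N$. So $G_N(\nu_Q)=\mathsf{comb}(Q)+O(1/N)$.

To compute $G_N(\nu)$, apply $\mathsf{comb}$ to $N$ equally spaced quantiles of $\nu$. Their empirical measure is within $1/N$ of $\nu$. For $G_N'$ and $\partial_qG_N'$, replace $q_2,\dots,q_N$ by $N-1$ quantiles. These can be matched to the random draws with expected average displacement $O(N^{-1/2})$. Derivatives are computed by difference quotients. ■

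We next describe a language into which probability formulas will be translated. Let $\Sigma$ be a fixed finite set of *states*, and let $\Omega=\mathcal D\times\Sigma$. For $x\in\Sigma^n$, let $\rho_x$ be the uniform distribution on the pairs $(a,x_a)$. A *term* $T(\bar z;\rho)$ takes a tuple $\bar z$ over $\Omega$ and a distribution $\rho$ on $\Omega$, and returns a number in $[0,1]$. There are three kinds of terms.

1. A *kernel* is a table of values indexed by $\bar z$. It does not depend on $\rho$.
2. A *composition* is $g(T_1,\dots,T_k)$, where $g:[0,1]^k\to[0,1]$ is regular.
3. An *aggregate* is $G(\nu)$, where
$$\nu=\int\sum_l w_l(\bar z,\bar u;\rho)\,\delta_{T_l(\bar z,\bar u;\rho)}\;d\rho^{p}(\bar u).\tag{3}$$
Here the $T_l$ are terms, and the weights $(w_l)$ come from terms through a regular map into the probability simplex. The functional $G$ is either the expectation or some $G_N$ with $n/2\le N\le n^{O(1)}$.

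The syntax of a term and its efficiently computable regular maps are fixed. The tables and the indices $N$ vary with the instance. Case distinctions on 0/1-valued kernels are compositions.

Write $\|\cdot\|$ for the $\ell_1$ norm, and $\hat\rho_t$ for the empirical measure of $t$ independent draws from $\rho$. A bounded function $U(\bar z;\rho)$, with values in $\mathbb R$ or $\mathcal M$, is *stable* if, uniformly in its arguments,
$$\mathrm{dist}\big(U(\bar z;\rho),U(\bar z;\rho')\big)=O(\|\rho-\rho'\|),\qquad \mathbb E\,\mathrm{dist}\big(U(\bar z;\hat\rho_t),U(\bar z;\rho)\big)^2=O(1/t).$$

The next lemma says that the derivative of a term can be estimated from a random sample.

**Lemma 5** *Every term $T$ is stable, and there is a stable function $T'$ such that*
$$T(\bar z;\rho')-T(\bar z;\rho)=\int T'(\bar z,v;\rho)\,d(\rho'-\rho)(v)+O(\|\rho'-\rho\|^2).\tag{4}$$
*In deterministic polynomial time, $T$ can be computed within $O(1/n)$ and $T'$ within $O(n^{-1/2})$.*

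**Proof** Kernels are stable, and so are Lipschitz functions of stable functions. We claim that if $U$ is stable, so is $\int U(\bar z,\bar u;\rho)\,d\rho^p(\bar u)$. The first condition is immediate.

For the second, note that integration against $\hat\rho_t^{\,p}$ averages over $p$-tuples of sample indices. Fix such a tuple, and let $\bar u$ be the corresponding sample points. Redrawing these points changes $\hat\rho_t$ by at most $2p/t$ and makes it independent of $\bar u$. So $U(\bar z,\bar u;\hat\rho_t)$ and $U(\bar z,\bar u;\rho)$ have mean squared distance $O(1/t)$. By convexity, so do their averages over all index tuples.

It remains to compare the average of $U(\bar z,\bar u;\rho)$ with its integral against $\rho^p$. For real $U$, expand the squared difference as an average over pairs of index tuples. Only pairs with a repeated index contribute, and they form an $O(1/t)$ fraction. For values in $\mathcal M$, apply this at each point of the distribution function and use the Cauchy–Schwarz inequality. This proves the claim. The integrand of (3) is Lipschitz in $(w_l,T_l)$, so by induction all terms and all measures (3) are stable.

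Define $T'=0$ for a kernel, and $T'=\sum_i\partial_ig(T_1,\dots,T_k)\,T_i'$ for a composition. For an aggregate, let $\varphi=G'(\nu,\cdot)$ and $\dot\varphi=\partial_qG'(\nu,\cdot)$, with $\nu$ evaluated at $\rho$. Define
$$T'=\sum_{i=1}^p\int\Big[\sum_lw_l\,\varphi(T_l)\Big]_{u_i=v}d\rho^{p-1}+\int\sum_l\big(w_l'\,\varphi(T_l)+w_l\,\dot\varphi(T_l)\,T_l'\big)\,d\rho^p .$$
By (2), the change in $T$ equals, up to $O(\|\rho'-\rho\|^2)$, the change in $\int\sum_lw_l\varphi(T_l)\,d\rho^p$ with $\varphi$ held fixed. The product rule and Taylor's formula then give (4). The function $T'$ is built from stable functions by Lipschitz maps and integration, so it is stable.

All integrals are sums of polynomial length, and all operations are Lipschitz. The claim about computation thus follows from Lemma 4. ■

### 4.2 RBNs with smooth combination functions

We first sum over the states of single elements. The algorithm visits the elements in random order. It chooses each state as if the elements already visited were a representative sample of the whole domain. Mathieu and Schudy (2008) used such extrapolation for dense Max-Cut, and Li (2026) uses a random-order proposal for spin glasses. Our analysis rests on an entropy inequality of Han (1978), which Austin (2019) applied to the structure of Gibbs measures.

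**Lemma 6** *Let $\Phi$ be a term without free variables, let $\kappa$ be a rational constant, and put $H(x)=-\kappa n\Phi(\rho_x)$. There is a rational weight $w(x)=e^{H(x)+O(1)}$, computable in polynomial time, for which the conclusions of Lemma 2 hold on every product $\prod_aL_a$ of nonempty sets $L_a\subseteq\Sigma$.*

**Proof** Lemma 5 provides $w$. Fixing a prefix only shrinks the sets $L_a$. By Lemma 2, it thus suffices to estimate $\sum_xe^{H(x)}$ over any such product within a constant factor. Let $\pi\propto e^H$ on this product.

Let $\rho^{-a}$ be uniform on the pairs $(b,x_b)$ with $b\ne a$. If $x_a=s$, then $\rho_x=\rho^{-a}+(\delta_{(a,s)}-\rho^{-a})/n$. So (4) gives
$$\pi(x_a=s\mid x_{-a})\;\propto\;\exp\big(-\kappa\Phi'((a,s);\rho^{-a})+O(1/n)\big),\qquad s\in L_a.\tag{5}$$

The seed $\xi$ consists of a uniformly random ordering $a_1,\dots,a_n$ of $\mathcal D$ and a list for each $1\le t<n$. To form this list, draw $t$ independent uniform numbers from $\{1,\dots,n-1\}$. Replace the distinct values, in order of first appearance, by $a_1,a_2,\dots$. The list uses only $a_1,\dots,a_t$. Yet, given $a_{t+1}=a$, it is distributed as $t$ independent uniform draws from $\mathcal D\setminus\{a\}$.

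The proposal $\eta_\xi$ picks $x_{a_1}$ uniformly from $L_{a_1}$. For $t\ge1$, let $a=a_{t+1}$, and let $\hat\rho_t$ be the empirical measure of the pairs $(b,x_b)$ for $b$ in the $t$th list. The proposal picks $x_a=s\in L_a$ with probability proportional to
$$\exp\big(-\kappa\Phi'((a,s);\hat\rho_t)\big),\tag{6}$$
where $\Phi'$ is computed within $O(n^{-1/2})$. Denote the distribution used at this step by $\eta_{\xi,t}$. It depends only on $\xi$ and $x_{-a}$.

By the chain rule, and because conditioning reduces entropy, the entropy of $\pi$ is at least the sum of the conditional entropies of $x_a$ given $x_{-a}$. Therefore
$$\mathrm{KL}(\pi\|\eta_\xi)\le\sum_{t=0}^{n-1}\mathbb E_{x\sim\pi}\,\mathrm{KL}\big(\pi(\cdot\mid x_{-a_{t+1}})\,\big\|\,\eta_{\xi,t}\big).$$
The summand for $t=0$ is at most $\log|\Sigma|$. If the exponents in (5) and (6) differ by at most $\Delta$ for all $s$, Hoeffding's lemma bounds the divergence by $\Delta^2/2$. Here $x\sim\pi$ is independent of $\xi$. Conditioning on $x$ and $a_{t+1}$, the stability of $\Phi'$ gives $\mathbb E\Delta^2=O(1/t)$. Hence
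$$\mathbb E_\xi\,\mathrm{KL}(\pi\|\eta_\xi)=O(\log n).$$
Lemma 1 now needs only polynomially many samples. Using $w$ in place of $e^H$ changes its estimate by a constant factor. ■

We now connect terms with networks. Fix the values of the nullary random relations. Let the state $x_a$ record the *diagonal* atoms $r(a,\dots,a)$ of all other random relations; these include all unary atoms. For each random relation $r$ of arity at least two, let the kernel $r^\circ$ record its remaining, *off-diagonal* atoms. This kernel ignores states and is zero on the diagonal.

**Lemma 7** *For every formula $F$ with smooth combination functions there is a term $T$ such that $F(\bar a)=T(\bar z;\rho_x)+O(1/n)$, where $z_i=(a_i,x_{a_i})$. Its kernels are constants, equalities between elements, bits of states, input relations, and the $r^\circ$ for relations $r$ in $F$.*

**Proof** We use induction on $F$, and may assume that $n$ is large. An atom of a random relation is a bit of a state if its arguments coincide, and is given by $r^\circ$ otherwise. A convex combination is a composition.

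For a combination expression, distinguish cases by the pattern of equalities in $\bar a$. This pattern and $n$ determine the size $N$ of the multiset. The tuples $\bar b$ that satisfy the constraint fall into boundedly many equality patterns of $(\bar a,\bar b)$. Let $p$ be the largest number of distinct elements outside $\bar a$ in these patterns.

If there is no pattern or $p=0$, then $N$ is bounded, and the expression is a constant or a composition. Otherwise $N\ge n/2$. The patterns with $p$ new elements contribute equally many tuples each, and together they contribute all but an $O(1/n)$ fraction. So the empirical measure of the multiset is within $O(1/n)$ of a measure (3) with constant weights. Apply Lemma 4. ■

The kernels $r^\circ$ are random, so Lemma 6 does not yet apply. We remove them by averaging. This resembles the asymptotic elimination of aggregation functions by Koponen and Weitkämper (2021). Here we need an error of order $1/n$ with exponential moments, because the error is multiplied by $n$ and exponentiated.

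**Lemma 8** *Let $\Phi$ be a term without free variables, and let $P$ be a term without $r^\circ$. There is a term $\bar\Phi$, without free variables or $r^\circ$, with the following property. Fix $\rho=\rho_x$ and all kernels other than $r^\circ$. Suppose the off-diagonal atoms $r(\bar a)$ are independent, with probabilities $P(\bar z;\rho)+O(1/n)$. Then, for every constant $s$,*
$$\mathbb E\exp\big(sn|\Phi-\bar\Phi|\big)=O(1).$$
*Apart from constants and equalities, $\bar\Phi$ uses only kernels of $\Phi$ and $P$.*

**Proof** All tuples below lie in the support of $\rho$. Call an atom of $r^\circ$ *local to* $\bar z$ if all its arguments occur in $\bar z$. For each term $T(\bar z)$ we construct a term $\bar T(\bar z)$ in which $r^\circ$ is applied only to free variables. We show that, conditionally on the atoms local to $\bar z$,
$$\mathbb E[T-\bar T]=O(1/n),\qquad\mathbb E\big[(T-\bar T)^2\big]=O(1/n).\tag{7}$$

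Kernels are left unchanged. For a composition, take $g(\bar T_1,\dots,\bar T_k)$. The $\bar T_i$ are constant under the conditioning, so Taylor's formula gives (7).

For an aggregate $G(\nu)$, distinguish cases by the equality pattern of $\bar z$, and identify equal variables. Let $\nu^*$ be (3) with all subterms replaced by their barred versions. Its integrand depends on $r^\circ$ only through atoms local to $(\bar z,\bar u)$. Replace atoms of the form $r^\circ(u_i,\dots,u_i)$ by 0. Call the other atoms that contain a variable of $\bar u$ *new*.

Define $\bar\nu$ by summing the integrand over all truth values of the new atoms, weighted by the corresponding product of factors $P$ and $1-P$. This measure again has the form (3). Put $\bar T=G(\bar\nu)$.

Call $\bar u$ *generic* if its entries are distinct and lie outside $\bar z$. All but an $O(1/n)$ fraction of tuples are generic. For generic $\bar u$, the conditional expectation of the integrand of $\nu^*$ is within $O(1/n)$, in total variation, of the integrand of $\bar\nu$. For disjoint generic tuples, the integrands of $\nu^*$ are conditionally independent. Expanding the square at each point of the distribution function gives $\mathbb E\,d(\nu^*,\bar\nu)^2=O(1/n)$. The induction hypothesis gives $\mathbb E\,d(\nu,\nu^*)^2=O(1/n)$. Hence $\mathbb E\,d(\nu,\bar\nu)^2=O(1/n)$, which proves the second part of (7).

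For the first part, let $\varphi=G'(\bar\nu,\cdot)$, which is fixed under the conditioning. By (2),
$$\mathbb E[T-\bar T]=\mathbb E\int\varphi\,d(\nu-\bar\nu)+O(1/n).$$
The expression $\sum_lw_l\varphi(T_l)$ is a regular function of subterms. Condition further on the atoms local to $(\bar z,\bar u)$, and argue as for compositions. This gives $\mathbb E\int\varphi\,d(\nu-\nu^*)=O(1/n)$. The previous paragraph gives $\mathbb E\int\varphi\,d(\nu^*-\bar\nu)=O(1/n)$. This proves (7). In particular, $n(\mathbb E\Phi-\bar\Phi)=O(1)$.

It remains to bound the fluctuations of $\Phi$. Flipping an atom that has $j$ distinct arguments outside $\bar z$ changes $T(\bar z)$ by $O(n^{-j})$. This follows by induction on $T$. In an aggregate, an $O(n^{-i})$ fraction of the tuples $\bar u$ contain exactly $i$ of those arguments, and for these tuples the integrand changes by $O(n^{i-j})$.

There are $O(n^j)$ atoms with $j$ distinct arguments, and off-diagonal atoms have $j\ge2$. So the squares of their largest effects on $n\Phi$ sum to $\sum_{j\ge2}O(n^jn^{2-2j})=O(1)$. The bounded differences inequality now gives $\mathbb E\exp(\pm sn(\Phi-\mathbb E\Phi))=O(1)$. ■

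**Theorem 9** *Under Assumptions 1 and 2, $\mathbb P(E)$ has an FPRAS for every fixed RBN whose combination functions are smooth. Moreover, for any event $A$ that can be tested on an interpretation in polynomial time, $\mathbb P(A\mid E)$ can be estimated within $\pm\varepsilon$ in randomized time polynomial in $n$ and $1/\varepsilon$.*

**Proof** We treat each assignment to the nullary relations consistent with $E$ separately, and add the results. By Assumption 2, the evidence restricts $x$ to a product $\prod_aL_a$.

Let $y$ denote the off-diagonal atoms, and write the probability of an interpretation as $Q_x(y)\,e^{W(x,y)}$. Here $Q_x(y)$ is the product of the factors of the off-diagonal atoms. It is a probability distribution in $y$, sampled by generating $r_1,\dots,r_R$ in order with $x$ held fixed.

We have $W=\sum_a\log p_a+O(1)$, where $p_a\in[c^R,1]$ is the product of the factors of the diagonal atoms at $a$. By Lemma 7, $p_a=T((a,x_a);\rho_x)+O(1/n)$ for some term $T$. Choose a constant $\kappa$ and a regular $g:[0,1]\to[0,1]$ with $g(p)=-\kappa^{-1}\log p$ on $[c^R,1]$. Then
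$$W=-\kappa n\Phi_R+O(1),\qquad\text{where }\ \Phi_R=\int g(T(u;\rho_x))\,d\rho_x(u).$$

For $i=R,\dots,1$, obtain $\Phi_{i-1}$ from $\Phi_i$ by Lemma 8. Use $r=r_i$, and let $P$ be the term that Lemma 7 gives for $F_{r_i}$. If $r_i$ has arity at most one, put $\Phi_{i-1}=\Phi_i$. The term $\Phi_i$ depends on $y$ only through $r_1,\dots,r_i$. In particular, all kernels of $\Phi_0$ are known from the input.

Let $w$ be the weight that Lemma 6 gives for $\Phi_0$, and put $U=e^{W(x,y)}/w(x)$. Then $|\log U|\le\kappa n\sum_i|\Phi_i-\Phi_{i-1}|+O(1)$. Take conditional expectations over $r_R,\dots,r_1$ in turn. Lemma 8 shows that, for every $x$,
$$\mathbb E_{y\sim Q_x}\big[U^2+U^{-1}\big]=O(1).$$

Let $Z$ be the sum of $w$ over $\prod_aL_a$. The desired probability is exactly $Z\cdot\mathbb EU$, where $x\sim w/Z$ and $y\sim Q_x$. Lemma 6 approximates $Z$ and samples $x$. The variable $U$ has bounded variance, and $\mathbb EU\ge1/\mathbb EU^{-1}=\Omega(1)$. So $O(\varepsilon^{-2})$ samples estimate $\mathbb EU$ within relative error $\varepsilon$. It suffices to draw each sample within total variation a small multiple of $\varepsilon^2$. Averaging $U\mathbf 1_A$ over the same samples proves the last claim. ■

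### 4.3 RBNs with rough combination functions

Consider a formula without free variables that mentions a single unary relation. Its value depends only on $n$ and on the number $k$ of true atoms. We call this value $f_n(k)$ the *profile* of the formula, and write
$$\Delta_j^2f(k)=f(k+j)-2f(k)+f(k-j).$$
If $\mathsf{comb}$ is smooth, the profile of $\mathsf{comb}\{r(Y)\mid Y\}$ satisfies $|\Delta^2_jf_n|\le Kj^2/n^2$. This is $O(1/n)$ for $j\le\sqrt n$. We show that a polynomial violation of this bound causes hardness.

**Definition 10** *A set $\Gamma$ of combination functions is* rough *if some formula over $\Gamma$ has a polynomial-time computable profile with the following property. There is $\delta>0$ such that, for all large $n$, some integers $k\in[\delta n,(1-\delta)n]$ and $1\le j\le\sqrt n$ satisfy*
$$|\Delta_j^2f_n(k)|\ge n^{\delta-1}.$$

Nothing is assumed about the shape of the irregularity. We therefore first extract a pure wave from translates of the profile, in the spirit of a theorem of Beurling (1945).

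**Lemma 11** *Let $f_n$ and $\delta$ be as in Definition 10. For large $m$, put $n=m^{\lceil40/\delta\rceil}$ and $f=f_n$. In polynomial time one can find $\theta\in[m^9/n,\pi]$ and rationals $w_k$, indexed by $k\in[\delta n/2,(1-\delta/2)n]$, such that $\sum_k|w_k|\le1$ and*
$$\Big|\sum_kw_kf(k+z)-A\cos\theta z\Big|\le\frac{A\,(1+\theta|z|)}{m^7}\qquad\text{for all integers }|z|\le n/m^2.\tag{8}$$
*Here $A=m^8\tau/n$ and $\tau=\max\{1,1/(\theta^2n)\}$.*

**Proof** Extend $f$ by zero to $\mathbb Z$, and let $k_0,j$ witness roughness. Fix a real even Schwartz function $\psi$ whose Fourier transform $\hat\psi$ is nonnegative, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. For $s\ge1$, let $P_s$ be convolution on $\mathbb Z$ with $s^{-1}\psi(\cdot/s)$. By Poisson summation, its Fourier multiplier on $[-\pi,\pi]$ is $\hat\psi(s\,\cdot)$. Let $P_{1/2}$ be the identity.

The kernel of $\Delta_j^2P_s$ has $\ell_1$ norm $O(\min\{1,j^2/s^2\})$. The first difference of the kernel of $P_s$ has $\ell_1$ norm $O(1/s)$. For $s\le n/m^2$, these kernels have *negligible* mass beyond distance $n/m$, meaning smaller than every inverse power of $n$.

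*Finding a scale.* Let $S$ be the largest power of two not exceeding $n^{1-\delta/4}$, so that $S\le n/m^{10}$. Then $\Delta^2_jP_Sf=O(n^{\delta/2-1})$. Put $D_s=P_{s/2}-P_s$. Since $f=P_Sf+\sum_{s=1,2,4,\dots,S}D_sf$, some $s$ satisfies
$$|\Delta_j^2D_sf(k_0)|=\Omega(n^{\delta-1}/\log n).$$
The multiplier of $D_s$ is supported on frequencies of absolute value in $[1/s,4/s]$.

*Finding a frequency.* Put $L=m^8s$, and define $V_\theta$ by
$$e^{i\theta k}V_\theta(k)=\sum_uL^{-1}\psi(u/L)\,e^{i\theta u}f(k-u).\tag{9}$$
The right side applies to $f$ the multiplier $\hat\psi(L(\cdot-\theta))$, with frequencies taken modulo $2\pi$. Let $\Theta=\{\theta\in[-\pi,\pi]:1/(2s)\le|\theta|\le5/s\}$. On the frequencies of $D_s$, the integral of this multiplier over $\Theta$ is the constant $L^{-1}\int\hat\psi$. Hence
$$\Delta_j^2D_sf=\frac L{\int\hat\psi}\int_\Theta\Delta_j^2D_s\big(e^{i\theta\cdot}V_\theta\big)\,d\theta .$$
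At $k_0$, up to a negligible error, the right side is at most $O(m^8\min\{1,n/s^2\})$ times the largest $|V_\theta(k)|$ with $\theta\in\Theta$ and $|k-k_0|\le n/m$. We have $n^\delta\ge m^{40}$ and $\tau\le4\max\{1,s^2/n\}$. So some such pair satisfies $|V_\theta(k)|\ge mA$. By conjugation we may take $\theta>0$, and then $\theta\ge m^{10}/(2n)$.

*Finding a position.* Write $V=V_\theta$ and $M_l=\max\{|V(k)|:|k-k_0|\le2ln/m\}$. We have $M_1\ge mA\ge1/n$ and $V=O(1)$. So $M_{l+1}\le2M_l$ for some $l=O(\log n)$. Let $k_1$ attain $M_l$, and note that $k_1=k_0+o(n)$.

The frequencies of $V$ lie in $[-2/L,2/L]$, so $V=P_{L/2}V$. It follows that $|V(k+1)-V(k)|=O(M_l/L)$ whenever $|k-k_1|\le n/m^2$. Since $1/L\le2\theta/m^8$,
$$V(k_1+z)=V(k_1)\big(1+O(\theta|z|/m^8)\big)\qquad\text{for }|z|\le n/m^2 .$$
Evaluate (9) at $k_1+z$ and multiply by $A/(e^{i\theta k_1}V(k_1))$, whose modulus is at most $1/m$. Discard the negligible terms with $|u|>n/m$, and take real parts. We obtain weights with $\sum_k|w_k|=O(1/m)$ that satisfy (8) with a factor $\Omega(m)$ to spare.

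This slack allows $\theta$ to be rounded down to a multiple of $n^{-2}$, and all other data to be computed within $n^{-3}$. For each candidate $\theta$, the conditions on the weights form a linear program. Trying all candidates gives the algorithm. ■

**Theorem 12** *Let $\Gamma$ be rough and contain $\mathsf{mean}$. There is a fixed RBN over $\Gamma$ that satisfies Assumption 1 and has one nullary random relation $t$ and two unary ones, $h$ and $o$, with the following property. For some $\epsilon>0$, given evidence $E$ on $o$, it is NP-hard to distinguish*
$$\mathbb P(t=1\mid E)\ge1-e^{-n^\epsilon}\qquad\text{from}\qquad\mathbb P(t=1\mid E)\le e^{-n^\epsilon}.$$

**Proof** *The network.* Let $F_t=F_h=1/2$, and let $\bar U$ be a triple of variables. In the rough formula, replace each atom $r(Y)$ by the formula $\ell(\bar U,Y)$ of (1), and call the result $F(\bar U)$. Its value at $\bar u$ is $f(\sum_b\ell(\bar u,b))$. With further input relations $e_2,e_3$, put
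$$J_1=\mathsf{mean}\{e_2(\bar U)F(\bar U)+(1-e_2(\bar U))(1-F(\bar U))\mid\bar U\},\qquad J_0=\mathsf{mean}\{e_3(\bar U)\mid\bar U\},$$
$$F_o(X)=\tfrac14+\tfrac12\big(tJ_1+(1-t)J_0\big).$$
The evidence is $o(a)=1$ for all $a$. With $\lambda=J_1-\frac12$, we have
$$2^n\,\mathbb P(E\mid t=1)=\mathbb E_h(1+\lambda)^n .$$

*The instance.* We reduce from Max-Cut (Garey et al., 1976). Take a graph with a large even number $m$ of vertices. Put $C(s)=-\sum_{uv}s_us_v$, where the sum is over edges, and let $\mathrm{OPT}$ be the maximum of $C$ on $\{\pm1\}^m$. Given an integer $C_0\in[0,m^2]$, it is NP-hard to decide whether $\mathrm{OPT}\ge C_0$.

Apply Lemma 11, and put $\beta=nA/m^2=m^6\tau$. Note that $A\le m^{-10}$. Choose a block size $B$ and an amplitude $\gamma$ as follows.

- If $\theta>m^{-2}$, let $B=1$ and $\gamma=\sin(\theta/2)$. Here $\tau=1$.
- If $\theta\le m^{-2}$, let $B=\lfloor\min\{\theta^{-2},n/m^2\}\rfloor$ and $\gamma=1$. Here $1/(2m^2\tau)\le\theta^2B\le1/\tau$ and $\theta B\ge m^2/2$.

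In both cases $\theta^2B=O(1/\tau)$ and $\gamma^2\ge m^{-4}/10$. Hence $\beta\gamma^2\ge m^2\tau/10$.

Give each vertex $u$ its own block of $B$ domain elements. Let $z_u$ be the number of true $h$-atoms in this block, minus $B/2$. Then $|\sin\theta z_u|\le\gamma$ always.

For a triple $\bar u$, the tables $e_0,e_1$ can make $\sum_b\ell(\bar u,b)$ equal to $k+z_u\pm z_v$. They select $h$ on block $u$, either $h$ or $1-h$ on block $v$, and the constant 1 on exactly $k-B$ other elements. Two triples with opposite values of $e_2$ can thus contribute
$$\pm n^{-3}\big(f(k+z_u+z_v)-f(k+z_u-z_v)\big)$$
to $\lambda$. For each edge $uv$ and each $k$, use $\lfloor n^3|w_k|/(2m^2)\rfloor$ such pairs, with the sign of $w_k$. Arrange the remaining triples in pairs that cancel. Rounding changes $n\lambda$ by less than 1.

By (8) and the identity $\cos(a+b)-\cos(a-b)=-2\sin a\sin b$,
$$\big|n\lambda-\beta\,C(\sin\theta z_1,\dots,\sin\theta z_m)\big|\le1+m\tau+\tau\theta\sum_u|z_u|.\tag{10}$$
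We claim that
$$\log\mathbb E_h(1+\lambda)^n=\beta\gamma^2(\mathrm{OPT}+o(1)).\tag{11}$$

*Upper bound.* Since $C$ is multilinear, its maximum on $[-\gamma,\gamma]^m$ is $\gamma^2\mathrm{OPT}$. The $z_u$ are independent, and Hoeffding's lemma gives
$$\mathbb E\,e^{\tau\theta|z_u|}\le2e^{\tau^2\theta^2B/8}=e^{O(\tau)}.$$
By (10) and $(1+\lambda)^n\le e^{n\lambda}$, the left side of (11) is at most $\beta\gamma^2\mathrm{OPT}+O(m\tau)$. The last term is $o(\beta\gamma^2)$.

*Lower bound.* In the first case let $z^*=1/2$. In the second, let $z^*$ be a possible value of $z_u$ within $1/2$ of $\pi/(2\theta)$, so that $\sin\theta z^*\ge1-m^{-4}$. Take an optimal $s\in\{\pm1\}^m$, and consider the event that $z_u=s_uz^*$ for all $u$.

In the first case this event has probability $2^{-m}$. In the second, the binomial estimate $\mathbb P(z_u=z)\ge e^{-4z^2/B}/(B+1)$ gives probability at least $e^{-O(m^3\tau)}$. In both cases the probability is $e^{-o(\beta\gamma^2)}$.

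On this event, (10) gives $n\lambda=\beta\gamma^2(\mathrm{OPT}+o(1))$. Hence $\lambda=O(A)$ and $n\lambda^2=O(\beta m^{-8})=o(\beta\gamma^2)$. The inequality $(1+\lambda)^n\ge e^{n\lambda-n\lambda^2}$ completes the proof of (11).

*Conclusion.* Choose the size of $e_3$ so that
$$\log\big(2^n\,\mathbb P(E\mid t=0)\big)=\beta\gamma^2(C_0-\tfrac12)+O(1).$$
The posterior log-odds of $t$ are then $\beta\gamma^2(\mathrm{OPT}-C_0+\frac12+o(1))$. They exceed $m$ if $\mathrm{OPT}\ge C_0$, and are below $-m$ otherwise. Take $\epsilon=1/\lceil40/\delta\rceil$. ■

### 4.4 RBNs with link functions

Relational regression models pass a proportion through a *link function* $\sigma:\mathbb R\to[0,1]$ (Weitkämper, 2022). Given a set of efficiently computable links, consider the combination functions $\mathsf{mean}$ and $Q\mapsto\sigma(a+b\,\mathsf{mean}(Q))$, for $\sigma$ in the set and rational $a,b$. We call the resulting networks *RBNs over these links*.

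A link is *tame* if two conditions hold at every point $x$. First, it is continuous from at least one side. Second, for some integer $p\ge1$, each of $\sigma(x+t)$ and $\sigma(x-t)$ is a convergent power series in $t^{1/p}$ for small $t>0$. This allows jumps, corners and algebraic singularities.

**Theorem 13** *Fix a set of tame, efficiently computable links, and adopt Assumptions 1 and 2. If every link has a locally Lipschitz derivative, then $\mathbb P(E)$ has an FPRAS for every fixed RBN over these links. Otherwise, for some fixed RBN over these links, conditional probabilities are NP-hard to approximate within any fixed additive error below $1/2$. That network has no FPRAS unless NP = RP.*

**Proof** In the first case all the combination functions are smooth, and Theorem 9 applies.

Otherwise, some link $\sigma$ fails to have a Lipschitz derivative in every neighborhood of some point $x$. Consider the terms of exponent below 2 in its two expansions at $x$. The remaining terms have bounded second derivative on each side. So the terms of exponent below 2 cannot form a single affine function on both sides. Let $\alpha\in[0,2)$ be the least exponent at which they fail to do so. For some affine function $\sigma_0$ and $t\ne0$,
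$$\sigma(x+t)=\sigma_0(t)+\sigma_1(t)+o(|t|^\alpha),\qquad\sigma_1(t)=c_{\mathrm{sign}(t)}|t|^\alpha,$$
where $\sigma_1$ is not affine.

There is $u\notin\{-1,0,1\}$ with $\Delta_1^2\sigma_1(u)\ne0$. If $\alpha\in\{0,1\}$, take $u=1/2$. Otherwise take $u=\pm2$, on a side where the coefficient is nonzero.

Choose a rational $a$ with $x-a\in(1/3,2/3)$, and consider the profile $f_n(k)=\sigma(a+k/n)$. Let $j=\lfloor\sqrt n\rfloor$, and let $k$ be the integer nearest to $n(x-a)+uj$. Then
$$\Delta_j^2f_n(k)=\big(\Delta_1^2\sigma_1(u)+o(1)\big)\,n^{-\alpha/2}.$$
Since $\alpha<2$, the combination functions are rough, and Theorem 12 applies. An FPRAS would put NP inside BPP, which implies NP = RP. ■

The logistic and probit links are thus tractable. So is $\frac12+t/(2+2|t|)$, which is not twice differentiable. Thresholds and the clipped link $\min\{1,\max\{0,t\}\}$ are hard. So is $|t|^{3/2}/(1+|t|^{3/2})$, although it is continuously differentiable.

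Theorem 12 also covers familiar functions that are not links. Together with the mean, each of $\mathsf{max}$, $\mathsf{min}$ and $\mathsf{median}$ is rough. The first two give the profiles $\max\{k/n,\frac12\}$ and $\min\{k/n,\frac12\}$, and the median has a jump at $k=n/2$.

The jump of noisy-or is at $k=0$, outside the range of Definition 10, but a direct argument applies. The formula $\mathsf{mean}\{\text{noisy-or}\{\ell(U,Y)\mid Y\}\mid U\}$ can express the fraction of clauses satisfied by $m$ hidden bits. With this formula as $J_1$, the probability $\mathbb P(E\mid t=1)$ is within a factor $2^m$ of $(\max_hF_o)^n$. For polynomially large $n$, an approximation therefore decides satisfiability.

## 5. Conclusion

For fixed RBNs with probabilities bounded away from 0 and 1 and with unary evidence, we have related the complexity of approximate inference to the second differences of the combination functions. Smooth functions give an FPRAS at every arity and nesting level, even though exact inference can be #P-hard. Rough functions, together with the mean, give NP-hardness with only three random relations. For tame links the boundary is exactly a locally Lipschitz derivative.

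Several questions remain. Smoothness and roughness do not exhaust all combination functions: we have not classified those whose second differences exceed the smooth bound by a subpolynomial factor, or only at proportions near 0 and 1. The degree of our polynomial running time depends on the network, and we have not tried to make it small. Finally, Assumption 1 is needed for observed relations, but it may be possible to drop it for hidden ones.
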